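# UNPREDICTABLE TIME EFFECTS IDENTIFY STABLE ADDITIVE PANEL AUTOREGRESSIONS WITH STATIONARY ERRORS, UP TO A LINEAR FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a panel of additive nonparametric autoregressions of order $p$ with unknown bounded time effects. The errors of an individual form a stationary process of unknown law, so they may contain a fixed effect and serial dependence of unknown form. No instrument is available. Suppose that the autoregression is a contraction, the errors have full conditional support, and the time effects are unpredictable in a weak, nonlattice sense. We show that the law of the panel then determines the autoregression up to a linear filter, and in general no further. With one lag, the regression function is identified whenever it is nonlinear.

For estimation we assume that no linear filter factors out, that the components have smoothness $\beta\ge2$ and are affine outside a known interval, and that the errors have four moments and a smooth conditional density. If a positive fraction of the dates can be paired so that the time effects have a similar past and a different present, an iterative kernel estimator has squared error of order $(nT)^{-2\beta/(2\beta+1)}+n^{-1}$ for $C\log n\le T\le n$. For the components and the last time effect together, this rate cannot be improved even with independent Gaussian errors and no individual effects. If a common shock hits a panel in steady state, $3p+1$ periods give the rate $n^{-2\beta/(2\beta+1)}$.

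## 1. INTRODUCTION

Persistence in individual histories has two explanations. The past outcome may act on the present one, or both may reflect persistent unobservables. Telling them apart is a main reason for collecting panels (Heckman, 1981; Chamberlain, 1985). The usual ways of doing so either restrict the serial dependence of the unobservables or rely on an observed exogenous variable. This paper shows that in nonlinear models the time effects can replace both.

We observe $n$ individuals over $T$ periods, with

$$Y^{it}=\sum_{j=1}^p m_j(Y^{i,t-j})+\eta_t+U^{it}. \tag{1.1}$$

The functions $m_j$ and the constants $\eta_t$ are unknown. In the familiar specification $U^{it}=\lambda_i+\varepsilon^{it}$, where $\lambda_i$ is an individual effect and $\varepsilon^{it}$ is a martingale difference. We assume instead that $(U^{it})_t$ is stationary. It need not be Markov, mixing or ergodic. Every lag of the response may then be correlated with the error, before and after differencing.

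Mammen, Støve, and Tjøstheim (2009) developed smooth backfitting for (1.1), with external covariables also allowed. Their limit theorems concern martingale difference errors without individual effects. They point out that individual effects together with lagged responses require mixing conditions and a sufficiently fast growth of $T$. Su and Lu (2013) treat nonparametric dynamic panels with individual effects and fixed $T$, using lagged instruments. Lee (2014) corrects the bias of Nickell (1981) for series estimators with large $T$. These methods depend on the absence of serial correlation in $\varepsilon^{it}$. Persistent unobservables are allowed by Hu and Shum (2012) and Arellano, Blundell, and Bonhomme (2017), under Markov and completeness assumptions. Stationarity restrictions give bounds in Torgovitsky (2019) and Gao and Wang (2024). The survey of Bonhomme (2026) lists serially correlated time-varying confounders among the cases that call for external instruments.

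The case $p=1$ shows why time effects help. Take two dates with the same past time effects and with current time effects that differ by $d$. At first the two cross sections differ by a shift. One period later, an individual who was at $y$ is displaced by $m_1(y+d)-m_1(y)$, plus a constant. Neither a time effect nor a stationary error can imitate a displacement that depends on $y$. This reveals $m_1$ up to a linear term. After one more period the unequal displacements have passed through $m_1$ again, which reveals the linear term. The last step fails if $m_1$ is linear, because all displacements are then equal.

We obtain the following results.

* For contractions, errors with full conditional support and unpredictable time effects, the only ambiguity in (1.1) is a linear filter applied to the whole equation (Theorem 1). This is the common factor of Hendry and Mizon (1978) and Sargan (1980).
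* Under smoothness and moment conditions, and for components that are affine outside a known interval and have no such factor, the components can be estimated at the one-dimensional rate of Stone (1985). One common shock to a steady state and $3p+1$ periods are enough (Theorem 2).
* Under these conditions and with enough matched dates, an unrestricted joint law of initial values and errors can be handled when $C\log n\le T\le n$. The minimax rate for the components and the last time effect is then the same as with independent errors (Theorems 3 and 4).

The use of time as an instrument is not new; see Chernozhukov, Fernández-Val, Hahn, and Newey (2013). The closest work known to us is D'Haultfœuille, Hoderlein, and Sasaki (2023), who exploit a change over time in the distribution of an endogenous treatment. They need distribution functions that cross, which excludes pure shifts, and they note that their assumptions typically exclude lagged responses. Here the exogenous variation is an unobserved pure shift, and the lagged response is what makes it informative. Nonstationarity also identifies nonlinear vector autoregressions in Morioka, Hälvä, and Hyvärinen (2021), where the innovations satisfy independence assumptions. One step in our proof is a version, with an infinite past, of the uniqueness of the triangular transformation of Rosenblatt (1952).

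Section 2 treats identification. Section 3 defines the estimator and gives upper and lower risk bounds. Section 4 discusses the limits of the results. All proofs are in Section 5.

## 2. IDENTIFICATION OF THE AUTOREGRESSION

### 2.1. Notation and Assumptions

For a tuple $g=(g_1,\dots,g_p)$ and a sequence $x$, write $g[x]_t=\sum_j g_j(x_{t-j})$. The initial values $Y^{i,1-p},\dots,Y^{i0}$ are observed. A *model* is a specification of (1.1) that satisfies the next two conditions.

**(A1)** The individuals are independent and identically distributed. The process $(U^{it})_{t\in\mathbb Z}$ is strictly stationary with mean zero. The initial values are integrable and may depend on this process in any way.

**(A2)** We have $m_j(0)=0$ and $\sum_j \operatorname{Lip}(m_j)<1$. The sequence $\eta$ is bounded.

The panel is *started in the infinite past* if (1.1) holds for all $t\in\mathbb Z$, with $\eta_t$ and $\mathrm E|Y^{it}|$ bounded. We write $(U_r)$ for a generic copy of the error process. The remaining two conditions are imposed on the true model only, not on its competitors.

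**(A3)** For each nonempty open interval $I$, $P(U_0\in I\mid U_r,\ r<0)>0$ almost surely.

Call $d$ a *surprise* of $\eta$ if there are dates $s_k,t_k\to\infty$ such that

$$\eta_{s_k}-\eta_{t_k}\to d,\qquad \eta_{s_k-r}-\eta_{t_k-r}\to0\quad\text{for each }r\ge1 .$$

**(A4)** No lattice $d\mathbb Z$ contains all surprises of $\eta$.

Two surprises with an irrational ratio suffice. Condition (A4) concerns a fixed sequence, and no law for $\eta$ is assumed. Proposition 1 below shows that it holds for almost all paths of a large class of processes.

### 2.2. The Observationally Equivalent Models

Let $\mathrm{id}(x)=x$. We attach to $m$ the following polynomial, whose coefficients are functions:

$$A_m(z)=\mathrm{id}-m_1z-\dots-m_pz^p .$$

**THEOREM 1.** *Suppose that (A1)–(A4) hold. If a second model, with a tuple $\widetilde m$ of any finite order, generates the same law of $(Y^{it})_{t\ge1}$, then*

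$$A_{\widetilde m}(z)=\theta(z)A_m(z) \tag{2.1}$$

*for a real rational function $\theta$. It satisfies $\theta(0)=1$ and has no zeros or poles in $|z|\le1$. Conversely, if the panel is started in the infinite past, then every $\widetilde m$ that satisfies (A2) and (2.1) belongs to a model that generates the same law.*

Call $m$ *irreducible* if $m_p\not\equiv0$ and $A_m(z)$ is not the zero function for any complex $z$.

**COROLLARY 1.** *Under (A1)–(A4), an irreducible $m$ is identified among all models of order $p$. If $m$ is not irreducible and the panel is started in the infinite past, then $m$ is not identified among these models.*

For $p=1$, irreducible means nonlinear. For general $p$ it suffices that $\mathrm{id},m_1,\dots,m_p$ are linearly independent. It also suffices that $m_p\not\equiv0$ and exactly one component is nonlinear. The corollary is global and involves no completeness condition.

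Condition (A4) cannot be dropped. Let the panel be started in the infinite past. If $\eta$ is constant, then $Y^{it}$ is stationary and every $\widetilde m$ fits the data. If all $m_j$ have period $d$ and all $\eta_t$ lie in $d\mathbb Z$, then $Y^{it}-\eta_t$ is stationary and $\widetilde m=0$ fits the data.

## 3. KERNEL ESTIMATION FROM MATCHED DATES

### 3.1. Definition of the Estimator

Fix $\beta\ge2$, $\rho\in(0,1)$, $L<\infty$ and $a>0$. Let $\mathcal M$ be the set of tuples $\nu$ with $\sum_j\operatorname{Lip}(\nu_j)\le\rho$ whose components

* vanish at zero,
* are affine on $(-\infty,0]$ and on $[1,\infty)$, and
* have Hölder norm of order $\beta$ at most $L$ on $[-1,2]$.

For $\beta=2$ the last condition bounds the Lipschitz constant of $\nu_j'$. The interval $[0,1]$ stands for any known compact interval. A parametric form outside such an interval was suggested by Mammen et al. (2009, Sect. 2.2). The slopes outside are unknown.

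Let $\|\cdot\|$ be the norm of $L_2[-1,2]$. For $0<\tau\le1$ put

$$\nabla_v\xi=\xi(\cdot+v)-\xi,\qquad \|\xi\|_\tau=\|\xi\|+\tau^{-1}\sup_{|v|\le\tau}\|\nabla_v\xi\| .$$

The norm of a tuple is the sum of the norms of its components. The set $\mathcal M$ is convex and compact.

**(A5)** The tuple $m$ lies in a closed set $\mathcal M_0\subset\mathcal M$ of irreducible tuples. The numbers $|\eta_t|$ and the fourth moments of the errors and initial values are at most $L$.

**(A6)** Given $(U_r)_{r\ne0}$, the variable $U_0$ has a density $f$ with $f,|f'|,|f''|\le L$. For a fixed positive function $\underline f$ and all $x>0$, we have $P\{\inf_{|u|\le x}f(u)\ge\underline f(x)\}\ge1/2$.

For example, (A6) holds with suitable $L$ and $\underline f$ if $U$ is the sum of an arbitrary stationary process and independent Gaussian white noise.

The estimator compares the two dates in each of $J$ disjoint pairs $(s,t)$. We write "avg" for the average over these pairs. For each pair and individual put

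$$Z^{is}=Y^{is},\qquad Z^{it}=Y^{it}+\widehat D_0 .$$

Here $\widehat D_0$, specified below, estimates how much $Y^{it}$ would change if the time effects leading up to $t$ were replaced by those leading up to $s$.

Let $K$ be a Lipschitz probability density supported in $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$, $w(x)=\max\{0,-x(1+x)\}$ and $R^{it}(\nu)=Y^{it}-\nu[Y^i]_t$. From a batch of $N$ individuals compute, for $k=1,\dots,2p$,

$$\widehat F_{u,k}(\nu;y)=\frac1{N(N-1)}\sum_{i\ne l}K_h(y-Z^{iu})\,w(Z^{lu})\{R^{i,u+k}(\nu)-R^{l,u+k}(\nu)\},$$

$$\widehat M_k(\nu)=\operatorname{avg}\{\widehat F_{s,k}(\nu;\cdot)-\widehat F_{t,k}(\nu;\cdot)\}.$$

The difference between individuals removes the time effects. The difference between dates is designed to remove the dependence between $Z$ and later errors. For a small fixed $\delta>0$ we solve the convex problem

$$\min_{\nu\in\mathcal M}\ \|\widehat M(\nu)\|_\delta,\qquad \widehat M=(\widehat M_1,\dots,\widehat M_{2p}). \tag{3.1}$$

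Fix also $\kappa\in(\rho^{1/p},1)$. The constants $c$, $C$ and $\delta_0$ depend only on $p,\beta,\rho,L,a,\kappa,K,\underline f$ and $\mathcal M_0$. The constant $C_*$ may depend in addition on $\delta$ and on the number $\pi$ in (A7) below.

### 3.2. A Fixed Number of Periods

Suppose that a common shock hits a steady state at a known date $s$. Use the single pair $(s,s-1)$, and let $\widehat D_0$ be the mean of $Y^{is}-Y^{i,s-1}$ over half of the individuals. Let $\widehat m$ solve (3.1) on the other half, with $h=n^{-1/(2\beta+1)}$. Only the $3p+1$ dates $s-p,\dots,s+2p$ are used.

**THEOREM 2.** *Assume (A1), (A5) and (A6). Let the panel be started in the infinite past, with $\eta_t$ constant for $t<s$ and $\eta_s-\eta_{s-1}\ge a$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$,*

$$\mathrm E\|\widehat m-m\|^2\le C_*\,n^{-2\beta/(2\beta+1)} .$$

The time effects after $s$ need only be bounded. For a negative shock one exchanges the roles of the two dates.

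### 3.3. A Growing Number of Periods

We now drop the steady state and the known date. Put $\ell=\lfloor T/4\rfloor$. A pair $(s,t)$ of dates in $[T/2,T-2p]$ is *$(\delta,a)$-matched* for a sequence $x$ if

$$\sum_{r=1}^{\ell}\kappa^r|x_{s-r}-x_{t-r}|\le\delta,\qquad x_s-x_t\ge a .$$

**(A7)** For some $\pi>0$ there are at least $\pi T$ disjoint pairs that are $(\delta^2,3a)$-matched for $\eta$.

**PROPOSITION 1.** *Let $\eta$ be a path of a bounded stationary ergodic process, and let $G$ be the conditional law of $\eta_0$ given its past.*

*(i) If $G$ is nondegenerate with positive probability, there is $a>0$ with the following property. For each $\delta>0$ there is $\pi>0$ such that, almost surely, (A7) holds for all large $T$.*

*(ii) If $G$ has uncountable support with positive probability, then (A4) holds almost surely.*

The tolerance $\delta$ does not shrink with the sample size. Matching therefore leaves a bias, which the following iteration removes. Take $h=(nT)^{-1/(2\beta+1)}$ and $\bar q=\lfloor\log_2n\rfloor-2$.

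**Step 1.** Form disjoint batches $\mathcal I_1,\dots,\mathcal I_{\bar q}$ of individuals, with $|\mathcal I_q|=2^q$. Let $\mathcal I_0$ contain the remaining individuals, and let $\widehat\eta_t(\nu)$ be the mean of $R^{it}(\nu)$ over $\mathcal I_0$.

**Step 2.** Select a largest family of disjoint pairs that are $(\delta,2a)$-matched for the cross-sectional means $\widehat\eta_t(0)$. If there are no such pairs, return $\widehat m=0$. Otherwise fix any $\widehat m^{[0]}\in\mathcal M$ and set $q=1$.

**Step 3.** Put $\nu=\widehat m^{[q-1]}$. For each pair and each $i\in\mathcal I_q$, set $\widehat D_r=0$ for $r<-\ell$. For $r=-\ell,\dots,0$ compute

$$\widehat D_r=\sum_j\{\nu_j(Y^{i,t+r-j}+\widehat D_{r-j})-\nu_j(Y^{i,t+r-j})\}+\widehat\eta_{s+r}(\nu)-\widehat\eta_{t+r}(\nu). \tag{3.2}$$

**Step 4.** Keeping these values of $\widehat D_0$ fixed, let $\widehat m^{[q]}$ solve (3.1) on $\mathcal I_q$.

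**Step 5.** If $q<\bar q$, increase $q$ by one and return to Step 3. Otherwise return $\widehat m=\widehat m^{[\bar q]}$.

Put $\widehat\eta_t=\widehat\eta_t(\widehat m)$ and

$$r_{n,T}^2=(nT)^{-2\beta/(2\beta+1)}+n^{-1}.$$

**THEOREM 3.** *There is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Assume (A1) and (A5)–(A7), and let $8\log n/\log(1/\kappa)\le T\le n$. Then*

$$\mathrm E\|\widehat m-m\|^2+\max_{T/4\le t\le T}\mathrm E(\widehat\eta_t-\eta_t)^2\le C_*\,r_{n,T}^2 .$$

Since $\delta_0$ does not depend on $\pi$, Proposition 1(i) can be used to verify (A7). For $\beta=2$ and $T\le n^{1/4}$ the rate for $m$ is $(nT)^{-2/5}$. This is the rate that Mammen et al. (2009) obtain without individual effects or serial correlation. The gain from $T$ needs no mixing. By (A6), an individual rarely visits the same interval of length $h$ at two given dates.

### 3.4. Lower Bounds

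Let $\mathcal C$ be the class of models that satisfy (A1) and (A5)–(A7) with given constants.

**THEOREM 4.** *Suppose that $\mathcal C$ contains a model with independent standard normal errors. Suppose also that $\mathcal M_0$ contains a neighborhood in $\mathcal M$ of a tuple $m^0$ for which the Lipschitz and Hölder bounds are strict. Then*

$$\inf_{\widehat m}\sup_{\mathcal C}\mathrm E\|\widehat m-m\|^2\ge c_0(nT)^{-2\beta/(2\beta+1)},\qquad \inf_{\widehat\eta_T}\sup_{\mathcal C}\mathrm E(\widehat\eta_T-\eta_T)^2\ge c_0n^{-1},$$

*even if the errors are known to be independent standard normal. If moreover all $m_j^0$ are nondecreasing and $\inf (m_1^0)'>0$, then for every $n$*

$$\inf_{\widehat m}\sup_{\mathcal C}\mathrm E\|\widehat m-m\|^2\ge c_0e^{-C_0T}.$$

*The positive constants $c_0,C_0$ do not depend on $n$ or $T$.*

Thus, in the range of Theorem 3, $r_{n,T}^2$ is the minimax rate for $(m,\eta_T)$. It is also the minimax rate for $m$ alone if $T\le n^{1/(2\beta)}$. The last bound shows that, with unrestricted initial values, a polynomial rate requires $T$ to be at least of order $\log n$.

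## 4. SUMMARY AND OPEN PROBLEMS

Time effects are usually removed as nuisance parameters. In a stable additive panel with stationary errors, unpredictable time effects separate state dependence from persistent unobservables, up to a linear filter. Under the conditions of Section 3, the unknown dependence of the errors does not change the minimax rate for $(m,\eta_T)$.

The substantive assumption is that aggregate conditions enter only through $\eta_t$. This excludes time-varying error variances and heterogeneous loadings on the common shock. For this reason our model does not contain every martingale difference model. Omitted variables are harmless if they enter additively and are jointly stationary with the errors.

Several questions remain open. Theorem 1 does not cover time effects that are nonconstant but perfectly predictable, such as a pure seasonal pattern. The affine tails are not needed for identification, but our risk bounds use them. We do not know whether the term $n^{-1}$ is necessary for $m$ alone when $T$ is large. Finally, $\pi$ may be very small and $C_*$ very large. We have not studied the choice of $\delta$, limit distributions or finite-sample behavior.

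## 5. PROOFS

### 5.1. Solutions of the Recursion

We extend $\eta$ by zero wherever it is undefined. The $L_2$ norm of a random variable is written $\|\cdot\|_P$. For the results of Section 2, $\rho\in(0,1)$ is any bound on the sums of Lipschitz constants involved. Put $\kappa_0=\rho^{1/p}$.

**LEMMA 1.** *Let $\rho_1,\dots,\rho_p\ge0$ have sum at most $\rho$. Let $x_r,y_r\ge0$ for $r\le r_0$, with $x$ bounded. If $x_r\le\sum_j\rho_jx_{r-j}+y_r$ for $r\le r_0$, then $x_r\le\sum_{l\ge0}\kappa_0^ly_{r-l}$ for $r\le r_0$.*

**Proof.** Iteration gives $x_r\le\sum_lc_ly_{r-l}$, where $c_l=0$ for $l<0$, $c_0=1$ and $c_l=\sum_j\rho_jc_{l-j}$. By induction, $c_l\le\rho\kappa_0^{l-p}=\kappa_0^l$. ∎

Let $V$ be a process bounded in $L_1$. Solve $X=m[X]+V$ from zero values at time $-N$ and let $N\to\infty$. By Lemma 1 the limit exists almost surely and is the only solution bounded in $L_1$. Moreover, $X_r-V_r$ is a function of $(V_l)_{l<r}$, and solutions for two inputs satisfy

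$$|X_r-X_r'|\le\sum_{l\ge0}\kappa_0^l|V_{r-l}-V'_{r-l}|. \tag{5.1}$$

The choice $V'=0$ bounds $|X_r|$ and its moments.

Let $Y_\circ^{i}$ be the solution with input $\eta+U^i$. Lemma 1 gives

$$|Y^{it}-Y_\circ^{it}|\le\kappa_0^t\,\Xi_i\quad(t\ge1),\qquad \Xi_i=\sum_{j=0}^{p-1}|Y^{i,-j}-Y_\circ^{i,-j}| . \tag{5.2}$$

To compare dates, we drive all of them by the same error path. Let $X^t$ solve

$$X_r^t=m[X^t]_r+\eta_{t+r}+U_r\qquad(r\in\mathbb Z). \tag{5.3}$$

By stationarity, $X^t$ has the law of $(Y_\circ^{i,t+r})_r$.

### 5.2. Identification

**Proof of Theorem 1.** Let $d$ be a surprise, with dates $s_k,t_k$. Along a subsequence, $\eta_{s_k+r}\to\eta_r^+$ and $\eta_{t_k+r}\to\eta_r^-$ for all $r$. Let $X^\pm$ be the solutions with inputs $\eta^\pm+U$. Then

$$X_r^+=X_r^-\quad(r<0),\qquad X_0^+=X_0^-+d. \tag{5.4}$$

Let $V^\pm_r$ be $X_r^\pm-\widetilde m[X^\pm]_r$ minus its mean. For large $t$, the centered variables $Y^{it}-\widetilde m[Y^i]_t$ have the joint law of the stationary errors of the second model. Shift by $s_k$ or $t_k$ and pass to the limit, using (5.1) and (5.2). This shows that $V^+$ and $V^-$ both have the law of those errors.

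We claim that $V^+=V^-$. Let $\mathcal F_r=\sigma(U_l:l\le r)$. The process $X^\pm$ solves the recursion for $\widetilde m$ with input $V^\pm$ plus bounded constants. Hence $X_r^\pm$, and with it $U_r$, is a function of $(V_l^\pm)_{l\le r}$. So both $V^+$ and $V^-$ generate the filtration $(\mathcal F_r)$, up to null sets. Because they have the same law, one function $H$ satisfies

$$\mathrm E[V_r^\pm\mid\mathcal F_{r-1}]=H(V_{r-1}^\pm,V_{r-2}^\pm,\dots)$$

for both signs. Suppose that $V_l^+=V_l^-$ for $l<r$. Then $V_r^+-V_r^-$ has conditional mean zero given $\mathcal F_{r-1}$. It is also $\mathcal F_{r-1}$-measurable, because $U_r$ cancels. Hence it is zero. By (5.4) the induction starts at $r=0$, and the claim follows.

Now define

$$\theta(z)=\frac{1-\sum_j\widetilde m_j(1)z^j}{1-\sum_jm_j(1)z^j},\qquad \sum_{j\ge1}e_jz^j=A_{\widetilde m}(z)-\theta(z)A_m(z).$$

By (A2), $\theta$ has no zeros or poles in $|z|\le1$. Each $e_j$ is continuous, vanishes at $0$ and $1$, and does not depend on $d$.

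The difference between the two signs is nonrandom for $X^\pm-\widetilde m[X^\pm]$, by the claim. It is nonrandom for $X^\pm-m[X^\pm]$, by construction. Apply the filter $\theta$ to the second difference and subtract it from the first. By (5.4),

$$\sum_{j=1}^r\{e_j(X_{r-j}^+)-e_j(X_{r-j}^-)\}$$

is almost surely constant for each $r\ge1$.

Suppose that $k$ is the first index with $e_k\not\equiv0$. Taking $r=k$ shows that $e_k(X_0^-+d)-e_k(X_0^-)$ is constant. By (A3), $X_0^-$ has full support, so $e_k(\cdot+d)-e_k$ is a constant function. The numbers $d$ with this property form a closed subgroup of $\mathbb R$. It contains all surprises and therefore equals $\mathbb R$, by (A4). Thus $e_k$ is linear, and $e_k(1)=0$ gives $e_k\equiv0$. This contradiction proves (2.1).

For the converse, evaluating (2.1) at $x=1$ shows that $\theta$ is the ratio above. Its Taylor coefficients $\theta_l$ are therefore absolutely summable, and

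$$Y^{it}-\widetilde m[Y^i]_t=\sum_l\theta_l\eta_{t-l}+\sum_l\theta_lU^{i,t-l}.$$

The first sum is bounded, and the second is stationary with mean zero. ∎

**Proof of Corollary 1.** Let $m$ be irreducible. We first show:

$$\text{if $\theta$ is rational and $\theta A_m$ is a polynomial of degree at most $p$, then $\theta$ is constant.} \tag{5.5}$$

Indeed, $A_m$ would vanish at any pole of $\theta$. So $\theta$ is a polynomial, and it is constant because $A_m$ has degree $p$. Theorem 1 now gives $\theta=1$.

Let $m$ be reducible. If $m_p\equiv0$, take $\theta(z)=1+\epsilon z$. Otherwise $A_m(z_0)=0$ for some $z_0\neq0$. Let $\varphi$ be the minimal real polynomial of $z_0$, scaled so that $\varphi(0)=1$. It divides $A_m$, and we take $\theta=(\varphi+\epsilon z)/\varphi$. In both cases $\theta A_m=A_{\widetilde m}$ with $\widetilde m\ne m$ of order $p$, and (A2) holds for small $\epsilon\ne0$. ∎

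**Proof of Proposition 1.** Let $\Omega$ be the support of $(\eta_r)_{r\le0}$ in the product topology. Apply the ergodic theorem to a countable base. Almost surely, $(\eta_{t+r})_{r\le0}$ visits each basic open set that meets $\Omega$ with a positive nonrandom limiting frequency.

For almost every past $x$, we have $(x,y)\in\Omega$ for all $y$ in the support of $G$. Take two such values $y_1>y_2$. Then $y_1-y_2$ is a surprise, and (ii) follows. For (i), put $a=(y_1-y_2)/4$. Any visits to sufficiently small disjoint basic neighborhoods of $(x,y_1)$ and $(x,y_2)$ form a $(\delta^2,3a)$-matched pair. Each neighborhood receives of the order of $T$ visits in $[T/2,T-2p]$. ∎

### 5.3. The Population Equations

For a pair $(s,t)$ put $D_r=X_r^s-X_r^t$ and $b_r=\operatorname{ess\,sup}|D_r|$. The variable $D_r$ is a function of $(U_l)_{l<r}$, and $b_r\le C$ by (5.1). For a sequence $x$ write $|x|_\kappa=\sum_{r\ge1}\kappa^r|x_{-r}|$. In this subsection we assume that all pairs satisfy

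$$|b|_\kappa\le C\delta,\qquad D_0\ge a\quad\text{almost surely}. \tag{5.6}$$

Let $Z=U_0+S$, where $S$ is a function of $(U_l)_{l<0}$. Let $Q$ be an integrable function of $U$. The signed measure $\mathrm E[Q\mathbf 1(Z\in\cdot)]$ has the density

$$\phi(Q,Z;y)=\mathrm E\big[f(y-S)\,Q|_{U_0=y-S}\big].$$

Define the function

$$\Lambda(Q,Z)=\mathrm E[w(Z)]\,\phi(Q,Z;\cdot)-\mathrm E[w(Z)Q]\,\phi(1,Z;\cdot).$$

It is linear in $Q$ and vanishes for constant $Q$. Put

$$B_ru=\operatorname{avg}\Lambda\big(u(X_r^s)-u(X_r^t),\,X_0^s\big),\qquad (\mathcal Bg)_k=\sum_{j=1}^pB_{k-j}g_j\quad(1\le k\le2p).$$

Let $\mathcal U$ be the space of Lipschitz functions that vanish at zero and are affine on $(-\infty,0]$ and on $[1,\infty)$. The coefficients of the affine parts of $u\in\mathcal U$ are bounded by $C\|u\|$. Write $\|\cdot\|_+$ for the norm of $L_2[-2,3]$, so that $\|\xi\|_\delta\le3\delta^{-1}\|\xi\|_+$.

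**LEMMA 2.** *Let $u\in\mathcal U$ and $0<\tau\le1$. Let $X-U_r$ and $V$ be functions of $(U_l)_{l\ne r}$, with $\|X\|_P\le C$ and $|V|\le b$. Then*

$$\|u(X)\|_P\le C\|u\|,\qquad \|u(X+V)-u(X)\|_P\le C(\tau+b)\|u\|_\tau .$$

**Proof.** Given $(U_l)_{l\ne r}$, the density of $X$ is at most $L$. This proves both bounds on the event $X\in[-1,2]$, provided $b\le\tau$. Off this event, $X$ and $X+V$ lie in the same half-line on which $u$ is affine. For general $b$, split $V$ into $\lceil b/\tau\rceil$ equal steps. ∎

**LEMMA 3.** *Let $u\in\mathcal U$ and $-p\le r\le2p$.*

*(i) We have $\|B_ru\|_+\le C\|u\|$, and $\|\nabla_vB_ru\|_+\le C\tau\|u\|_\tau$ for $|v|\le\tau\le1$.*

*(ii) If $r<0$, then $\|B_ru\|_\delta\le C\delta\|u\|_\delta$.*

*(iii) If $u$ vanishes on $(-\infty,0]$, then $\|u\|_\delta\le C\|B_0u\|_\delta$.*

**Proof.** Put $Q=u(X_r^s)-u(X_r^t)$ and $Z=X_0^s=U_0+S$. The second term of $\Lambda$ is bounded and Lipschitz with constant $C\|Q\|_P\le C\|u\|$. It remains to study $\phi(Q,Z;\cdot)$.

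If $r<0$, then $Q$ does not involve $U_0$. So $\phi(Q,Z;\cdot)$ is also bounded and Lipschitz with constant $C\|Q\|_P$. This gives (i). It also gives (ii), since $\|Q\|_P\le C\delta\|u\|_\delta$ by Lemma 2 and (5.6).

If $r=0$, then

$$\phi(Q,Z;y)=\mathrm E[f(y-S)\{u(y)-u(y-D_0)\}].$$

On any fixed bounded interval, the $L_2$ norms of $u$ and $\nabla_vu$ are at most $C\|u\|$ and $C\tau\|u\|_\tau$. So (i) follows from Minkowski's inequality.

If $r>0$, let $X(y)$ be $X_r^s$ or $X_r^t$ with $U_0$ replaced by $y-S$. Then $X(y)-U_r$ does not involve $U_r$. Also $|X(y+v)-X(y)|\le|v|$, and $\|X(y)\|_P\le C$ for $y\in[-3,4]$. The bounds on $f$ and $f'$ and Lemma 2 give the two estimates of (i) pointwise in $y$.

For (iii), note that $w(X_0^s)>0$ implies $X_0^t<X_0^s<0$. So the second term of $\Lambda$ vanishes, and $B_0u=Wu$, where

$$W\xi(y)=\operatorname{avg}\ \mathrm E[w(X_0^s)]\ \mathrm E[f(y-S)\{\xi(y)-\xi(y-D_0)\}].$$

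By (A6) and Chebyshev's inequality, $\mathrm Ef(y-S)\ge c$ on $[-1,2]$. Hence also $\mathrm Ew(X_0^s)\ge c$. Let $\xi$ be continuous and zero on $(-\infty,-1]$. Since $D_0\ge a$,

$$c\|\xi\|_{L_2(-\infty,x]}\le\|W\xi\|+L\|\xi\|_{L_2(-\infty,x-a]}\qquad(x\le2).$$

After $\lceil3/a\rceil$ iterations we get $\|\xi\|\le C\|W\xi\|$. Apply this to $\xi=u$ and to $\xi=\nabla_vu$ with $|v|\le\delta$. The bound on $f'$ gives $\|W\nabla_vu-\nabla_vWu\|\le C|v|\,\|u\|$, and (iii) follows. ∎

The next lemma shows that the estimation problem is well posed. It is essential that $C$ does not depend on $\delta$.

**LEMMA 4.** *For $\delta\le\delta_0$, $h\le1$, $\nu\in\mathcal M$ and $g=m-\nu$,*

$$\|g\|_\delta\le C\|K_h*\mathcal Bg\|_\delta+C_*h^\beta .$$

**Proof.** Write $A_m(z)=\sum_j\alpha_jz^j$, and set $\alpha_j=g_j=0$ for $j>p$. Since $\alpha_0=\mathrm{id}$, we can choose numbers $\theta_1,\dots,\theta_{2p}$ successively so that

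$$e_k=g_k-\sum_{l=1}^k\theta_l\alpha_{k-l}\qquad(1\le k\le2p)$$

vanishes on $(-\infty,0]$. These numbers satisfy $|\theta_l|\le C\|g\|$.

By (5.3), $\sum_j\{\alpha_j(X^s_{r-j})-\alpha_j(X^t_{r-j})\}$ is nonrandom. Hence $\sum_jB_{r-j}\alpha_j=0$ for every $r$, and

$$(\mathcal Bg)_k=\sum_{j=1}^kB_{k-j}e_j+\sum_{j=k+1}^{k+p}B_{k-j}\Big(g_j-\sum_{l=1}^k\theta_l\alpha_{j-l}\Big).$$

We have $\|\alpha_j\|_\delta\le C$. Apply Lemma 3(i) for $j<k$, Lemma 3(iii) for $j=k$ and Lemma 3(ii) for $j>k$. Induction on $k$ gives

$$\sum_{k=1}^{2p}\|e_k\|_\delta\le C\|\mathcal Bg\|_\delta+C\delta\|g\|_\delta. \tag{5.7}$$

Next we show that the linear map

$$\vartheta\in\mathbb R^{2p}\ \mapsto\ \Big(\sum_{l=1}^k\vartheta_l\alpha_{k-l}\Big)_{k=p+1,\dots,2p}$$

is injective. Let $\vartheta$ lie in its kernel, and put $\vartheta(z)=\sum_l\vartheta_lz^l$. Then $\vartheta(z)A_m(z)=G(z)+O(z^{2p+1})$, where $G$ has degree at most $p$ and $G(0)=0$. For each $x$, the polynomial

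$$G(z)(x)\,A_m(z)(1)-G(z)(1)\,A_m(z)(x)$$

has degree at most $2p$ and is $O(z^{2p+1})$. It is therefore zero, so $G$ is a rational multiple of $A_m$. By (5.5) and $G(0)=0$ we get $G=0$, and then $\vartheta=0$.

This map sends $\theta$ to $(-e_k)_{k>p}$ and depends continuously on $m$. Compactness of $\mathcal M_0$ gives $|\theta_l|\le C\sum_{k>p}\|e_k\|$. Hence $\|g\|_\delta\le C\sum_k\|e_k\|_\delta$. For small $\delta$, (5.7) now yields

$$\|g\|_\delta\le C\|\mathcal Bg\|_\delta. \tag{5.8}$$

It remains to include the kernel. By Lemma 3(i) with $\tau=h$,

$$\|\mathcal Bg-K_h*\mathcal Bg\|_\delta\le C\delta^{-1}h\|g\|_h\le C\delta^{-1}h(\|g\|+\|g'\|).$$

For $0<\tau\le1$ we have $\|g\|+\|g'\|\le C(\tau^{-1}\|g\|+\tau^{\beta-1})$. To see this, approximate $g$ by its Taylor polynomials on intervals of length between $\tau/2$ and $\tau$. On such an interval, differentiation of polynomials of bounded degree has $L_2$ operator norm at most $C/\tau$.

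With $\tau=h/\epsilon$, the smoothing error is thus at most $C\delta^{-1}(\epsilon\|g\|+\epsilon^{1-\beta}h^\beta)$. Take $\epsilon$ to be a small multiple of $\delta$ and absorb the first term in (5.8). This proves the lemma for $h\le\epsilon$. For $h>\epsilon$ it holds because $\|g\|_\delta\le C$. ∎

A solution $\widehat m$ of (3.1) satisfies $\|\widehat M(\widehat m)\|_\delta\le\|\widehat M(m)\|_\delta$. Lemma 4 therefore gives

$$\|\widehat m-m\|_\delta\le C\Delta+C_*h^\beta,\qquad \Delta=\sup_{\nu\in\mathcal M}\|\widehat M(\nu)-K_h*\mathcal B(m-\nu)\|_\delta. \tag{5.9}$$

### 5.4. The Risk Bounds

We handle suprema over $\mathcal M$ through the representation

$$\nu_j(x)=\nu_j'(0)x+\int_0^1\nu_j''(v)(x-v)_+\,dv, \tag{5.10}$$

whose coefficients are uniformly bounded.

**LEMMA 5.** *Let $\widehat M$ be computed from $J$ nonrandom disjoint pairs and $N\ge2$ independent copies of $Y_\circ$, with $h\le1$. For each pair, let $\widehat D_0$ be a nonrandom function of the individual's values before $t$, with $|\widehat D_0|\le C$. Then*

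$$\|\Delta\|_P\le C\operatorname{avg}\|\widehat D_0-D_0\|_P+C\delta^{-1}\{(NJh)^{-1/2}+N^{-1/2}\},$$

*where on the right $\widehat D_0$ is evaluated at $(X^t_r)_{r<0}$.*

**Proof.** We begin with the mean. Put $Q^u=X_k^u-\nu[X^u]_k$. Then

$$\mathrm E\widehat F_{s,k}=K_h*\Lambda(Q^s,X_0^s),\qquad \mathrm E\widehat F_{t,k}=K_h*\Lambda(Q^t,X_0^t+\widehat D_0).$$

If $\widehat D_0$ is replaced by $D_0$, the averaged difference equals $K_h*(\mathcal B(m-\nu))_k$, because $U_k$ cancels in $Q^s-Q^t$. We bound the effect of this replacement.

Write $X_0^t=U_0+S$, and let $Q(x)$ be $Q^t$ with $U_0=x-S$. For $D=D_0$ or $D=\widehat D_0$,

$$\phi(Q^t,X_0^t+D;y)=\mathrm EH(y-D),\qquad H(x)=f(x-S)Q(x).$$

Since $\beta\ge2$ and $k\le2p$, the derivative of $Q(\cdot)$ is bounded and Lipschitz with constant $C$. Also $\|Q(0)\|_P\le C$. On a fixed bounded interval, $H$ and $H'$ are therefore bounded and Lipschitz with constant $C(1+|Q(0)|)$.

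By the Cauchy–Schwarz inequality, the replacement changes $\phi(Q^t,\cdot\,;y)$ and its derivative in $y$ by at most $C\|\widehat D_0-D_0\|_P$ on $[-3,4]$. The same bound holds for $\phi(1,\cdot\,;y)$ and for the two scalar factors in $\Lambda$. This gives the first term of the lemma, uniformly in $\nu$.

We turn to the centered part. By (5.10) and Minkowski's inequality, we may replace $R^{i,u+k}(\nu)$ by $\psi(Y_\circ^{i,u+r})$, where $r$ and $\psi$ are fixed and $|\psi(x)|\le|x|$. We may also treat the first and the second dates of the pairs separately.

For each $y$ we then have a U-statistic of order two. Its variance is at most $2/N$ times the second moment of its kernel (Hoeffding, 1948). The integral of the variance over $y$ is thus at most

$$\frac{C}{NJ^2h}\sum_{u,u'}\mathrm E\Big[\mathbf 1(|Z^{iu}-Z^{iu'}|\le2h)\,(1+|Y_\circ^{i,u+r}|)(1+|Y_\circ^{i,u'+r}|)\Big].$$

The $J$ terms with $u=u'$ are bounded by $C$.

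For $u<u'$, condition on all errors except $U^{iu'}$. This fixes $Z^{iu}$ and $S'=Z^{iu'}-U^{iu'}$. By (A6), the indicator equals one with conditional probability at most $4Lh$. When it does, $|U^{iu'}|\le|Z^{iu}|+|S'|+2$. By (5.1), the other two factors are then bounded by functions of the conditioning variables with bounded second moments. So each such term is at most $Ch$.

The integrated variance is therefore at most $C\{(NJh)^{-1}+N^{-1}\}$. Finally use $\|\cdot\|_\delta\le3\delta^{-1}\|\cdot\|_+$. ∎

**Proof of Theorem 2.** For the pair $(s,s-1)$ we have $D_r=0$ for $r<0$, and

$$D_0=\eta_s-\eta_{s-1}=\mathrm E(Y^{is}-Y^{i,s-1}).$$

So (5.6) holds, and $\mathrm E(\widehat D_0-D_0)^2\le C/n$. Since $\mathcal M$ is bounded, the event $|\widehat D_0-D_0|>1$ contributes at most $C/n$ to the risk. On its complement, condition on the first half of the sample and apply (5.9) and Lemma 5 with $J=1$. ∎

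**Proof of Theorem 3.** The risk is bounded, so we may assume that $n$ exceeds a constant depending on $\delta$. Note that $\kappa^{T/4}\le n^{-2}$ and $h^{-2}\le n$.

*The selected pairs.* For $T/4\le t\le T$ put

$$\zeta_t=\sup_{\nu\in\mathcal M}\big|\widehat\eta_t(\nu)-\mathrm E(X_0^t-\nu[X^t]_0)\big| .$$

We have $|\mathcal I_0|\ge n/2$. By (5.2), (5.10) and Minkowski's inequality, $\mathrm E\zeta_t^4\le Cn^{-2}$. As $T\le n$, the event $\Omega_0=\{\max_t\zeta_t\le\delta^2\}$ fails with probability at most $C_*/n$.

For any pair put

$$d_r=\eta_{s+r}-\eta_{t+r},\qquad \mu_r=\mathrm ED_r,\qquad Q_r=m[X^s]_r-m[X^t]_r .$$

Then $D_r=d_r+Q_r=\mu_r+Q_r-\mathrm EQ_r$. From (5.1) and $\kappa_0<\kappa$ we get $|\mu|_\kappa\le|b|_\kappa\le C|d|_\kappa$. The second expression for $D_r$ gives

$$\|D_r\|_P\le|\mu_r|+\sum_j\operatorname{Lip}(m_j)\|D_{r-j}\|_P .$$

Lemma 1 and $d_r=\mu_r-\mathrm EQ_r$ then give $|d|_\kappa\le C|\mu|_\kappa$. In addition, $D_0$, $d_0$ and $\mu_0$ differ by at most $C|b|_\kappa$. Truncating $|d|_\kappa$ or $|\mu|_\kappa$ at $\ell$ changes it by at most $C\kappa^\ell\le\delta^2$.

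For small $\delta$ these bounds have two consequences on $\Omega_0$. Every pair in (A7) is eligible in Step 2, so $J\ge\pi T$. And every selected pair satisfies (5.6).

*The error in $\widehat D_0$.* Work on $\Omega_0$ and condition on the batches $\mathcal I_0,\dots,\mathcal I_{q-1}$. Put $\nu=\widehat m^{[q-1]}$, $g=m-\nu$ and $\Gamma_r=g[X^s]_r-g[X^t]_r$. The estimated time effects in (3.2) are bounded, so $|\widehat D_r|\le C$. We have

$$D_r=\nu[X^t+D]_r-\nu[X^t]_r+d_r+\Gamma_r ,$$

$$|\widehat\eta_{s+r}(\nu)-\widehat\eta_{t+r}(\nu)-d_r-\mathrm E\Gamma_r|\le\zeta_{s+r}+\zeta_{t+r}.$$

Evaluate (3.2) at $X^t$ and put $x_r=\|\widehat D_r-D_r\|_P$. Then $x_r\le C$ for $r<-\ell$, and

$$x_r\le\sum_j\operatorname{Lip}(\nu_j)x_{r-j}+\|\Gamma_r\|_P+\zeta_{s+r}+\zeta_{t+r}\qquad(-\ell\le r\le0).$$

By Lemma 2, $\|\Gamma_r\|_P\le C\sum_j(\delta+b_{r-j})\|g\|_\delta$. Only negative indices of $b$ occur here. Lemma 1, (5.6) and the disjointness of the pairs give

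$$\operatorname{avg}\|\widehat D_0-D_0\|_P\le C\delta\|g\|_\delta+\frac{C}{\pi T}\sum_{T/4\le t\le T}\zeta_t+C\kappa^\ell. \tag{5.11}$$

*The initial values.* Replace $Y^i$ by $Y_\circ^i$ in the batch $\mathcal I_q$. By (5.2) and Lemma 1, each $Z$ and each $R(\nu)$ changes by at most $C\kappa^{T/4}\Xi_i$. The kernel $K_h$ has Lipschitz constant $Ch^{-2}$. By the bounds on fourth moments, the supremum over $\nu$ and $y$ of the change in $\widehat M$ has $L_2(P)$ norm at most $Ch^{-2}\kappa^{T/4}\le C/n$.

*The recursion.* Put $\epsilon_q^2=\mathrm E[\mathbf 1_{\Omega_0}\|\widehat m^{[q]}-m\|_\delta^2]$. Apply Lemma 5 conditionally, with $N=2^q$, and combine it with (5.9) and (5.11). This gives

$$\epsilon_q\le C\delta\,\epsilon_{q-1}+C_*\{(2^qTh)^{-1/2}+2^{-q/2}+h^\beta\}.$$

Choose $\delta_0$ so that $C\delta_0\le1/2$. Since $2^{\bar q}\ge n/8$, the term in braces is at most $C2^{(\bar q-q)/2}r_{n,T}$. Hence

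$$\epsilon_{\bar q}\le2^{-\bar q}\epsilon_0+C_*r_{n,T}\sum_{l\ge0}2^{-l/2}\le C_*r_{n,T}.$$

The complement of $\Omega_0$ adds at most $C_*/n$ to $\mathrm E\|\widehat m-m\|^2$. Finally, Lemma 2 gives $|\widehat\eta_t-\eta_t|\le\zeta_t+C\|\widehat m-m\|$ for $t\ge T/4$. ∎

**Proof of Theorem 4.** Take independent standard normal errors, zero initial values and an admissible $\eta$. Let $\psi\not\equiv0$ be smooth and supported in $(0,1)$, and put $k=\lceil(nT)^{1/(2\beta+1)}\rceil$. Add to $m_1^0$ the function

$$\epsilon k^{-\beta}\sum_{l=0}^{k-1}\omega_l\psi(kx-l),\qquad\omega\in\{0,1\}^k .$$

For a small fixed $\epsilon$, all these tuples lie in $\mathcal M_0$. For $t\ge1$ the density of $Y^{it}$ is bounded by one. Changing one $\omega_l$ therefore gives a Kullback–Leibler divergence of at most $nT\epsilon^2k^{-2\beta-1}\int\psi^2\le\epsilon^2\int\psi^2$. Assouad's lemma (Tsybakov, 2009, Thm. 2.12) says that, when these divergences are bounded, every estimator of $\omega$ has maximal expected Hamming loss at least of order $k$. This gives the lower bound of order $k^{-2\beta}$.

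The value of $\eta_T$ does not affect (A7). The two choices $\eta_T=0$ and $\eta_T=n^{-1/2}$ have divergence $1/2$, which gives the second bound.

For the last bound let $\gamma=\inf(m_1^0)'\in(0,1)$ and $I=(0,\gamma^T/(2T+2))$. Fix the errors. Let $Y_t(y)$ be the path under $m^0$ with $Y_0=y$ and with the earlier initial values equal to zero. Its derivative in $y$ is at least $\gamma^t$. So the open set of $y$ for which $Y_t(y)\in I$ for some $0\le t\le T$ has measure at most $1/2$.

Let the initial value be the smallest $y\in[0,1]$ outside this set. This is a bounded measurable function of the errors, as (A1) and (A5) allow. No path enters $I$. The data are therefore unchanged if $\epsilon|I|^\beta\psi(x/|I|)$ is added to $m_1^0$. The squared distance between the two tuples is of order $|I|^{2\beta+1}$, which proves the claim. ∎
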